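# The Minimax Exponent for Covariance Estimation in the Cyclically Monotone Copula Model with Bi-Lipschitz Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cyclically monotone copula model, $p$ random vectors of dimension $d$ become jointly Gaussian once each is optimally transported to the standard Gaussian law. For bi-Lipschitz transport maps, Zhang, Li and Xue (2024) estimated the blocks of the latent covariance matrix at the rate $n^{-1/(4\vee d)}$, up to logarithms. We show that, for fixed $d$ and under the same assumptions, the exponent can be doubled. An estimator built from semi-discrete normal scores has blockwise error $n^{-2/d}$ for $d\ge5$ and $n^{-1/2}(\log n)^3$ for $d\le4$, with sub-Gaussian deviations. We also prove that no estimator has a better exponent when the bi-Lipschitz constant is any fixed number greater than one. For such constants and $\log p=n^{o(1)}$, the minimax risk in the blockwise maximum norm is therefore $n^{-2/(4\vee d)+o(1)}$.

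## 1 Introduction

Estimators of a Gaussian graphical model usually start from an estimate of the covariance matrix that is accurate in every entry. The Gaussian copula model of Liu, Lafferty and Wasserman (2009) allows an unknown monotone transformation of each variable. Ranks then recover the latent covariance at the parametric rate (Liu et al., 2012; Xue and Zou, 2012).

In a multi-attribute graph (Kolar, Liu and Xing, 2014), each node carries a vector in $\mathbb R^d$. Zhang, Li and Xue (2024) proposed to Gaussianize these vectors by optimal transport; related models are due to Bryan, Niles-Weed and Hoff (2021) and Fan and Henry (2023). Theorem 1 of Zhang, Li and Xue states that, for bi-Lipschitz transport maps, each covariance block is estimated with probability $1-Ce^{-t}$ to within a constant multiple of

$$n^{-1/(4\vee d)}(\log n)^{1/2+\mathbf 1\{d=4\}/2}+\sqrt{t/n}\,\log n. \tag{1}$$

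Their argument bounds the covariance error by the error of the estimated maps. With the stability bounds of Manole et al. (2024) or Balakrishnan and Manole (2025), and the Gaussian matching rates of Ledoux and Zhu (2021), this route gives $n^{-1/d}$ for $d\ge3$. Faster rates are known for transport potentials. González-Sanz, Mordant and Sheng (2026) obtain $n^{-2/(4\vee d)}$, up to logarithms, for $C^{3,\alpha}$ potentials on a bounded domain, and Kono (2026) studies functionals of the empirical potential. In the copula model, however, the potentials are only $C^{1,1}$, the support is unbounded, and the covariance depends on the maps themselves.

In this paper we determine the optimal exponent for fixed $d$ and bi-Lipschitz maps.

1. Theorem 1 replaces (1) by $r_n+\sqrt{t/n}$, where
$$r_n=n^{-2/d}\quad(d\ge5),\qquad r_n=n^{-1/2}(\log n)^3\quad(d\le4).$$
Our estimator uses the Gaussian law itself as the reference measure, in place of a Monte Carlo sample, and needs no Winsorization.
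2. Theorem 2 shows that, for $d\ge5$ and any bi-Lipschitz constant greater than one, no estimator attains $n^{-2/d-\varepsilon}$ uniformly, for any $\varepsilon>0$.

The upper bound uses duality with the linearized Monge–Ampère equation, as González-Sanz, Mordant and Sheng (2026) do. In place of their smoothness assumption we use a Bochner-type identity, closely related to the coercivity estimates of Letrouit and Manole (2026). We also use pointwise Sobolev inequalities in the manner of Hajłasz (1996) and a nonlinear test function in the manner of Moser (1960). The lower bound follows the moment matching principle of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its main device is extrapolation to nonconvex potentials with degenerate Hessians.

Section 2 recalls the model and Section 3 defines the estimator. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the Supplementary Material below.

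## 2 Background

### 2.1 The Cyclically Monotone Copula Model

Let $X=(X_1,\dots,X_p)$ with $X_j\in\mathbb R^d$ and $p\ge2$. The model assumes that there are convex functions $\varphi_j$ such that the vectors $Y_j=\nabla\varphi_j(X_j)$ are jointly $N(0,\Sigma)$, with diagonal blocks $\Sigma_{jj}=I_d$. We keep the two conditions of Zhang, Li and Xue (2024):

* **(A1)** each $\nabla\varphi_j$ is $\rho$-Lipschitz;
* **(A2)** each $\varphi_j$ is $1/\rho$-strongly convex.

Let $\mathcal P(p,d,\rho)$ be the resulting class of laws. We observe independent copies $X^1,\dots,X^n$ of $X$, with $n\ge2$. Unless stated otherwise, constants $c,C$ depend only on $d$ and $\rho$.

### 2.2 Gaussian Measure and Optimal Transport

We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$ and for its density. Let $\|\cdot\|_{1,2}$ be the norm of $W^{1,2}(\gamma)$, and let $\langle z\rangle=(1+|z|^2)^{1/2}$. Besides the Gaussian Poincaré and concentration inequalities, we use two standard consequences of integration by parts:

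$$\|\langle z\rangle f\|_{L^2(\gamma)}\le C\|f\|_{1,2}, \tag{2}$$

$$\int(z\cdot w-\operatorname{div}w)^2\,d\gamma=\int\big[|w|^2+\operatorname{tr}\{(Dw)^2\}\big]\,d\gamma,\qquad w\in C_c^\infty(\mathbb R^d;\mathbb R^d). \tag{3}$$

Let $W_q$ denote the Wasserstein distance of order $q$.

**Proposition 1** (Ledoux and Zhu, 2021, Theorems 1 and 2). *Let $\gamma_n$ be the empirical law of $n$ independent draws from $\gamma$. If $d\ge3$ and $1\le q<d$, then $\mathbb EW_q^q(\gamma_n,\gamma)\le C_{q,d}\,n^{-q/d}$. If $d=4$, then $\mathbb EW_4^4(\gamma_n,\gamma)\le C(\log n)^5/n$.*

By projection, the last bound also holds for $d<4$.

## 3 Estimation

For each node $j$, Brenier's theorem gives a convex function $\hat\psi_j$ whose gradient pushes $\gamma$ to the empirical law of $X_j^1,\dots,X_j^n$. The cells $\mathcal C_j^i=\{\nabla\hat\psi_j=X_j^i\}$ are polyhedra of Gaussian mass $1/n$. They are determined by a convex program in $n$ variables (Aurenhammer, Hoffmann and Aronov, 1998), and they underlie the semi-discrete ranks of Chernozhukov et al. (2017) and Ghosal and Sen (2022). We take their barycenters as normal scores and set

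$$\hat Y_j^i=n\int_{\mathcal C_j^i}z\,d\gamma(z),\qquad \hat\Sigma_{jk}=\frac1n\sum_{i=1}^n\hat Y_j^i(\hat Y_k^i)^{\mathsf T}. \tag{4}$$

The matrix $\hat\Sigma$ is positive semidefinite and involves no tuning parameter.

## 4 Consistency and Convergence Rate

The error of (4) is governed by the empirical cross moment of $\hat Y_j$ and $Y_j$. Up to sampling noise, the error in its symmetric part is quadratic in the score errors. The difficulty is the antisymmetric part, which measures a net rotation of the scores.

Fix a node and drop its index. Put $\psi=\varphi^*$, $G=\nabla\psi$ and $H=D^2\psi$. Then $X=G(Y)$, and $\rho^{-1}I\preceq H\preceq\rho I$ almost everywhere. Our first lemma gains a derivative even though $H$ is merely measurable.

**Lemma 1.** *Assume (A1) and (A2). Let $g\in L^2(\gamma)$ have mean zero and let $\Omega$ be an antisymmetric matrix. There is a mean-zero $f\in W^{1,2}(\gamma)$ such that $v=H^{-1}(\nabla f+\Omega z)$ satisfies*

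$$\int v\cdot\nabla\phi\,d\gamma=\int g\phi\,d\gamma\ \text{ for all }\phi\in W^{1,2}(\gamma),\qquad \|v\|_{1,2}\le C(\|g\|_{L^2(\gamma)}+\|\Omega\|_{\rm F}).$$

Let $\mathcal V$ be the set of triples $(f,v,\Omega)$ with $\Omega$ antisymmetric, $\int f\,d\gamma=0$, $\nabla f=Hv-\Omega z$ and $\|v\|_{1,2}+\|\Omega\|_{\rm F}\le1$. For such a triple define

$$J_z(y)=f(z)+v(z)\cdot\{G(y)-G(z)\}-\Omega z\cdot y .$$

This serves as a first-order expansion of $f$ at $z$.

Let $\ell(\delta)=\min(\delta,\delta^2)$. Given $\mathbf y=(y_1,\dots,y_n)$, let $Y=y_I$ with $I$ uniform on $\{1,\dots,n\}$, and set

$$\Delta(\mathbf y)=\inf\Big\{\|\ell(|Y-Z'|)\|_2+\sup_{\mathcal V}|EJ_{Z'}(Y)|\Big\}.$$

The infimum is over couplings of $I$ with $Z'\sim\gamma$. The symbols $E$ and $\|\cdot\|_q$ refer to the coupling with $\mathbf y$ fixed, while $\mathbb E$ and $\mathbb P$ refer to the sample.

**Lemma 2.** *Assume (A1) and (A2). Let the $y_i$ be distinct, and couple $Y$ with $Z\sim\gamma$ so that $G(Y)=\nabla\hat\psi(Z)$ for a convex $\hat\psi$. Then*

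$$\|\ell(|Y-Z|)\|_2+\|E(ZY^{\mathsf T}-YZ^{\mathsf T})\|_{\rm F}\le C\Delta(\mathbf y).$$

**Lemma 3.** *Assume (A1) and (A2). If $y_1,\dots,y_n$ are independent with law $\gamma$, then $\mathbb P\{\Delta(\mathbf y)>C(r_n+\sqrt{t/n})\}\le e^{-t}$ for all $t>0$.*

These lemmas yield the upper bound.

**Theorem 1.** *Under (A1) and (A2), the estimator (4) satisfies, for all $j,k$ and $t>0$,*

$$\mathbb P\Big\{\|\hat\Sigma_{jk}-\Sigma_{jk}\|_{\rm F}>C\big(r_n+\sqrt{t/n}\big)\Big\}\le Ce^{-t}.$$

*Consequently,*

$$\mathbb E\max_{j,k}\|\hat\Sigma_{jk}-\Sigma_{jk}\|_{\rm F}\le C\Big(r_n+\sqrt{\log p/n}\Big).$$

Compared with (1), the exponent is doubled in every dimension and the deviation term has no logarithm. Uniform consistency thus requires only $\log p=o(n)$. For $d\ge3$ the rate is also polynomially faster than the $n^{-1/d}$ available from map stability. For $d\le2$, map stability already gives the exponent $1/2$, with a smaller logarithmic factor.

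## 5 Minimax Lower Bound

We now show that the exponent $2/d$ cannot be improved by any method.

**Theorem 2.** *Fix $d\ge5$, $\rho>1$ and $\varepsilon>0$. For any sequence $p=p_n\ge2$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Sigma}\ \sup_{\mathcal P(p,d,\rho)}\mathbb P\big(\|\tilde\Sigma_{12}-\Sigma_{12}\|_{\rm F}\ge n^{-2/d-\varepsilon}\big)\ge\frac12,$$

*where the infimum is over all estimators.*

For $d\le4$, the usual two-point bound in the Gaussian submodel gives the lower bound $cn^{-1/2}$. Together with Theorems 1 and 2, this identifies the exponent.

**Corollary 1.** *Fix $d\ge1$ and $\rho>1$. If $p\ge2$ and $\log p=n^{o(1)}$, then*

$$\inf_{\tilde\Sigma}\ \sup_{\mathcal P(p,d,\rho)}\mathbb E\max_{j,k}\|\tilde\Sigma_{jk}-\Sigma_{jk}\|_{\rm F}=n^{-2/(4\vee d)+o(1)},$$

*and the estimator (4) attains this rate.*

**Remark 1.** In the proof of Theorem 2, the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$ and $\Sigma_{12}$ has rank one. The hard parameter is the direction of its range. Informally, a change of order $h^2$ in this direction can be masked by oscillations of $\varphi_1$ at a scale $h$ slightly below $n^{-1/d}$. The two hypotheses have the same graph, so the theorem concerns covariance estimation and makes no claim about edge selection.

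## 6 Conclusion

For fixed $d$, a fixed bi-Lipschitz constant $\rho>1$ and $\log p=n^{o(1)}$, the latent covariance of the cyclically monotone copula model has minimax exponent $2/(4\vee d)$. Semi-discrete normal scores attain it. We have not determined the subpolynomial factor in the minimax risk. We also leave open whether Theorem 1 holds for scores obtained by matching the data to $n$ simulated Gaussian points.

# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Lemma 1

The Lax–Milgram theorem and the Poincaré inequality give $f$, with $\|f\|_{1,2}+\|v\|_2\le C(\|g\|_2+\|\Omega\|_{\rm F})$.

Suppose first that $\psi$ and $g$ are smooth. Then $v$ is smooth and $z\cdot v-\operatorname{div}v=g$. Differentiate $Hv=\nabla f+\Omega z$. Since $D^3\psi$ is symmetric, so is $H\,Dv-\Omega$.

Let $w=\chi v$, where $0\le\chi\le1$ is a smooth compactly supported cutoff with $|\nabla\chi|\le1$. Then $Dw=H^{-1}S+S'$, with $S$ symmetric and $\|S'\|_{\rm F}\le C(\|\Omega\|_{\rm F}+|v|)$. Because

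$$\operatorname{tr}\{(H^{-1}S)^2\}=\|H^{-1/2}SH^{-1/2}\|_{\rm F}^2\ge\rho^{-2}\|S\|_{\rm F}^2,$$

we get $\operatorname{tr}\{(Dw)^2\}\ge c\|Dw\|_{\rm F}^2-C(\|\Omega\|_{\rm F}^2+|v|^2)$. The left side of (3) equals $\|\chi g-v\cdot\nabla\chi\|_2^2$. Letting $\chi\uparrow1$ proves the bound on $\|v\|_{1,2}$.

In general, mollify $\psi$ and approximate $g$ by smooth mean-zero functions. The Hessians keep their bounds and converge almost everywhere. Weak limits of $f$ and $v$ in $W^{1,2}(\gamma)$ therefore satisfy all the assertions. ∎

### A.2 A pointwise inequality

For each triple in $\mathcal V$ there is a function $m\ge\langle z\rangle^2$, with $\|m\|_{L^2(\gamma)}\le C$, such that for $z,z'$ outside a null set and all $y$,

$$|J_z(y)|\le\big(\langle z\rangle^{-2}+\langle z\rangle^{-1}|y-z|\big)m(z), \tag{5}$$

$$|J_z(y)-J_{z'}(y)|\le C\,\ell(|y-z|+|y-z'|)\{m(z)+m(z')\}. \tag{6}$$

To prove this, let $m_0(z)$ be the supremum of the Lebesgue averages of $|Dv|$ over the balls $B(z,r)$ with $r\le2/\langle z\rangle$. Set

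$$m=\langle z\rangle^2(1+|f|)+\rho\langle z\rangle|v|+m_0 .$$

The density $\gamma$ varies by a bounded factor on these balls. The maximal theorem, applied to $|Dv|\sqrt\gamma$, therefore bounds $\|m_0\|_{L^2(\gamma)}$. The other terms are bounded by (2), applied to $v$, $f$ and $\langle z\rangle f$. Inequality (5) follows from $\Omega z\cdot z=0$.

For (6), put $\delta=|y-z|+|y-z'|$. If $\delta>1/\max(\langle z\rangle,\langle z'\rangle)$, then $\delta\ge c/\langle z\rangle$ and $\delta\ge c/\langle z'\rangle$, so (5) suffices.

Otherwise, recall that at a Lebesgue point $z$ of a Sobolev function $\phi$,

$$\operatorname{avg}_{B(z,r)}|\phi-\phi(z)|\le\int_0^r\operatorname{avg}_{B(z,s)}|\nabla\phi|\,ds .$$

Apply this to $v$, and then to $f-J_z$, whose gradient at $x$ is $H(x)\{v(x)-v(z)\}-\Omega(x-z)$. On $B(y,\delta)\subset B(z,2\delta)$, the averages of $|v-v(z)|$ and $|f-J_z|$ are at most $C\delta m(z)$ and $C\delta^2m(z)$, respectively. The same holds for $z'$. Hence $J_z-J_{z'}$ has Lipschitz constant at most $C\delta\{m(z)+m(z')\}$, and its absolute value is at most $C\delta^2\{m(z)+m(z')\}$ somewhere in $B(y,\delta)$. This proves (6).

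### A.3 Proof of Lemma 2

Take any coupling in the definition of $\Delta$, let $\Delta'$ be its value, and join it to $(Y,Z)$ through $I$. Put $e=\|\ell(|Y-Z|)\|_2$. By (6) and the Cauchy–Schwarz inequality,

$$\sup_{\mathcal V}|EJ_Z(Y)|\le C(e+\Delta'). \tag{7}$$

Let $u=\hat\psi-\psi$, normalized to have mean zero. Then $\nabla u(Z)=G(Y)-G(Z)$, so the triple in Lemma 1 satisfies

$$EJ_Z(Y)=\int gu\,d\gamma-E(\Omega Z\cdot Y).$$

Taking first $(g,\Omega)=(u,0)$ and then $g=0$, we deduce from (7) that

$$\|u\|_{L^2(\gamma)}+\|E(ZY^{\mathsf T}-YZ^{\mathsf T})\|_{\rm F}\le C(e+\Delta'). \tag{8}$$

It remains to bound $e$. Let $D(y,z)=\psi(z)-\psi(y)-G(y)\cdot(z-y)$, which is comparable to $|y-z|^2$. The point $Z$ minimizes $z\mapsto\hat\psi(z)-G(Y)\cdot z$, so

$$u(Z)+D(Y,Z)\le u(Z')+D(Y,Z').$$

Apply the increasing function $\beta(a)=\int_0^a\min(|s|,1)\,ds$ to both sides, take expectations, and subtract $E\beta(u(Z))=E\beta(u(Z'))$. For $b\ge0$,

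$$\ell(b)/4\le\beta(a+b)-\beta(a)\le\ell(b)+|a|\min(b,1).$$

Also $\ell(\delta^2)=\ell(\delta)^2$ and $\min(\delta^2,1)\le\ell(\delta)$. Using (8), we obtain

$$e^2\le C\Delta'^2+C\Delta'\|u\|_{L^2(\gamma)}\le C\Delta'^2+C\Delta'e .$$

Thus $e\le C\Delta'$. Insert this in (8) and take the infimum over couplings. ∎

### A.4 Proof of Lemma 3

The function $\ell$ is $2$-Lipschitz, and $J_z$ is $(\rho|v(z)|+|z|)$-Lipschitz. Hence $\Delta$ is $C/\sqrt n$-Lipschitz on $\mathbb R^{nd}$. By Gaussian concentration, it suffices to show that its median is at most $Cr_n$.

*A tree of cubes.* Partition $\mathbb R^d$ into dyadic cubes, called roots, whose sides are at most one and comparable to $1/\langle z\rangle$ at their points $z$. Let $O$ be the union of the roots of mass less than $1/n$. On $O$ we have $\gamma(z)\le C\langle z\rangle^d/n$, so $\gamma(O)\le C(\log n)^d/n\le Cr_n^2$.

Starting from the other roots, split every cube of mass at least $1/n$ into its $2^d$ children. All leaves have mass between $c/n$ and $1/n$. Write $r_B$ for the side of a cube $B$. The cubes of side $r$ in the tree lie in $\{|z|^2\le2\log(Cnr^d)\}$, so their number satisfies $n_r\le Cr^{-d}\log^{d/2}(Cnr^d)$. Summing over dyadic $r\in[cn^{-1/d},1]$ gives

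$$\sum_r(n_rr^4/n)^{1/2}\le Cr_n. \tag{9}$$

Let $J_B$ and $m_B$ be the $\gamma$-averages of $J_z$ and $m(z)$ over $z\in B$. Define $\tilde f=J_B$ on each leaf $B$, and $\tilde f=0$ on $O$. Then

$$EJ_{Z'}(Y)=\gamma(\tilde f-f)+(\gamma_n-\gamma)\tilde f+E\{J_{Z'}(Y)-\tilde f(Y)\}.$$

We bound the three terms uniformly over $\mathcal V$.

*First term.* Since $f(y)=J_y(y)$, (6) and (9) give the bound

$$C\sum_{\rm leaves}\gamma(B)r_B^2m_B+C\gamma(O)^{1/2}\le Cr_n .$$

*Second term.* Let $B^+$ be the parent of $B$, with the conventions $J_{B^+}=0$ and $m_{B^+}=m_B$ for roots. Then $\tilde f=\sum_B(J_B-J_{B^+})\mathbf 1_B$. With $y_B$ the center of $B$, write

$$(J_B-J_{B^+})(y)=a_0+a_1\cdot\frac{G(y)-G(y_B)}{r_B}+a_2\cdot\frac{y-y_B}{r_B}.$$

Each coefficient is at most $Cr_B^2m_{B^+}$ in norm. For $a_2$ this follows from the definition of $J_z$. The whole expression obeys the same bound on $B$, by (6), or by (5) for a root. Evaluating it at $y_B$ bounds $a_0$. Evaluating it at $y_B+r_Ba_1/(3|a_1|)$ and using the strong monotonicity of $G$ bounds $a_1$.

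Let $\chi_B$ be the norm of the integral over $B$, against $\gamma_n-\gamma$, of the three bounded functions that multiply these coefficients. It does not depend on the triple, and $\mathbb E\chi_B^2\le C\gamma(B)/n$. For each $r$ we have $\sum_{r_B=r}\gamma(B)m_{B^+}^2\le C$. The second term is therefore at most

$$C\sum_r\Big\{\sum_{r_B=r}r^4\chi_B^2/\gamma(B)\Big\}^{1/2},$$

whose mean is at most $Cr_n$ by (9).

*Third term.* Choose the coupling that is optimal for $W_{9/2}$ if $d\ge5$, and for $W_4$ if $d\le4$. Put $\delta=|Y-Z'|$. By (5), the event $Y\in O$ contributes at most $C\{\gamma_n(O)^{1/2}+\|\delta\|_4^2\}$.

On the complement, let $B$ be the leaf containing $Y$, and let $N_B$ be the number of sample points in it. Then $E(m_B^2/N_B)\le\sum_{\rm leaves}m_B^2/n\le C$. By (6) and the Cauchy–Schwarz inequality, the contribution is at most

$$C\big[E\{(\delta^4+r_B^4)N_B\}\big]^{1/2}.$$

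There are at most $Cn$ leaves, and their counts are binomial with means at most one. Thus $\mathbb EE(r_B^4N_B)\le Cr_n^2$ by (9).

If $d\ge5$, use $E(\delta^4N_B)\le\|\delta\|_{9/2}^4\|N_B\|_9$ and $\mathbb E\|N_B\|_9^9\le C$. If $d\le4$, use that $\max_BN_B\le C\log n$ with probability at least $0.99$. Proposition 1 and Markov's inequality now bound all three terms, and also $\|\ell(\delta)\|_2\le\|\delta\|_4^2$, by $Cr_n$ with probability greater than $1/2$. ∎

### A.5 Proof of Theorem 1

Jensen's inequality gives $\|\hat\Sigma_{jk}-\Sigma_{jk}\|_{\rm F}\le2d$, so we may assume $1\le t\le n$. Put $a=r_n+\sqrt{t/n}\le C$. The bounds below hold with probability at least $1-Ce^{-t}$.

The Gaussian sample moments $S_{jk}=n^{-1}\sum_iY_j^i(Y_k^i)^{\mathsf T}$ are within $Ca$ of $\Sigma_{jk}$, by Bernstein's inequality. Use the coupling of Lemma 2 at node $j$, and put

$$M_j=E(ZY^{\mathsf T})=\frac1n\sum_i\hat Y_j^i(Y_j^i)^{\mathsf T}.$$

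Since $\delta^2\le\ell(\delta)+\ell(\delta)^2$, Lemmas 2 and 3 give $E|Y-Z|^2\le Ca$ and $\|M_j-M_j^{\mathsf T}\|_{\rm F}\le Ca$. Moreover,

$$M_j+M_j^{\mathsf T}=I+S_{jj}-E(Y-Z)(Y-Z)^{\mathsf T}.$$

Hence $\|M_j-S_{jj}\|_{\rm F}\le Ca$. By Jensen's inequality, the errors $D_j^i=\hat Y_j^i-Y_j^i$ satisfy $n^{-1}\sum_i|D_j^i|^2\le Ca$.

Write $Y_k^i=\Sigma_{kj}Y_j^i+U^i$, where the Gaussian vectors $U^i$ are independent of the data at node $j$. Then

$$\frac1n\sum_iD_j^i(Y_k^i)^{\mathsf T}=(M_j-S_{jj})\Sigma_{jk}+\frac1n\sum_iD_j^i(U^i)^{\mathsf T}.$$

Given the data at node $j$, the last matrix has centered Gaussian entries with variances at most $C/n$. The left side therefore has norm at most $Ca$, and the same holds with $j$ and $k$ exchanged. The remaining term of $\hat\Sigma_{jk}-S_{jk}$ is $n^{-1}\sum_iD_j^i(D_k^i)^{\mathsf T}$, whose norm is at most $Ca$ by the Cauchy–Schwarz inequality. This proves the tail bound. A union bound and integration give the bound in expectation. ∎

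## B Proof of Theorem 2

The notation of Section A is not used here. We construct a path of submodels indexed by $s$. We show that the derivative in $s$ of the power of any test can be reproduced by local changes of the potential. We then cancel this derivative by varying a Poisson prior on those changes.

It suffices to fix $0<\varepsilon<1/(10d)$ and prove the theorem with $8\varepsilon$ in place of $\varepsilon$. Set

$$h=n^{-1/d-\varepsilon},\qquad \sigma_0=n^{-\varepsilon}h^2,\qquad \sigma=n^{-2\varepsilon}h^2,\qquad \Lambda=h^2/\sigma^2,$$

$$s_*=n^{-\varepsilon}/\Lambda=n^{-2/d-7\varepsilon},\qquad R=\log n,\qquad K=\lceil200/\varepsilon\rceil .$$

Constants may now depend on $\varepsilon$. We write $a\lesssim b$ if $a\le b(\log n)^C$ for large $n$. A family of smooth functions $\theta$ is *tame* if $\|\partial^\alpha\theta\|_\infty\lesssim h^{-|\alpha|}$ for every $\alpha$, uniformly over the family. Each construction below produces bounds that depend only on the bounds for its input, and it is iterated a bounded number of times. All estimates are uniform in $s\in[0,s_*]$ and in the test.

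### B.1 A submodel and its relaxation

Choose $0<\beta\le1/10$ with $\sqrt{1\pm\beta}\in(1/\rho,\rho)$, and put

$$\Gamma_s=I+\beta(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T})+se_2e_2^{\mathsf T},\qquad B=\Gamma_s^{1/2},\qquad A=B^{-1},\qquad u=u(s)=Be_1 .$$

The vector $u(s)$ has unit length and is proportional to $(1+\sqrt{1+s-\beta^2})e_1+\beta e_2$. Hence

$$|u(s_*)-u(0)|\ge cs_*. \tag{10}$$

Let $g=g_s$ be the density of $N(0,\Gamma_s)$, so that $\partial_sg=\frac12\partial_2^2g$.

Let $\mathcal M_s\subset\mathcal P(p,d,\rho)$ consist of the laws with $\Sigma_{12}=\frac12ue_1^{\mathsf T}$, with no other dependence between nodes, and with $\nabla\varphi_j$ the identity for $j\ge2$. Only $X_1$ and the first coordinate $W$ of $X_2$ are informative, and

$$W\mid X_1\sim N\big(u\cdot\nabla\varphi_1(X_1)/2,\ 3/4\big).$$

Fix a test $\mathcal T$ with values in $[0,1]$. We may take it to be a symmetric function of the $n$ pairs $(X_1^i,W^i)$.

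Choose finitely many $\chi_l\in C_c^\infty(\mathbb R^d)$ such that the vectors $(\int(\nabla\chi_l)^\alpha)_{2\le|\alpha|\le K}$ span their ambient space. This is possible. Indeed, suppose that a polynomial $P$ without constant or linear terms satisfies $\int P(\nabla\chi)=0$ for all $\chi$. Its first variation gives $D^2P(\nabla\chi):D^2\chi=0$ for all $\chi$, so $P=0$.

Let $V_0=\sum_l\sum_y\nabla\chi_l(y)$, where $y$ ranges over independent unit-rate Poisson processes, one for each $l$. Let $\kappa$ be the density of $\sigma_0N_0+\sigma V_0$, with $N_0\sim\gamma$ independent of $V_0$. Let $\mathsf k_{x,m}$ be the product of $\kappa(\cdot-x)$ and the $N(m/2,3/4)$ density.

A *state* is a collection $\xi=(\omega,(c_\alpha))$, with boundedly many indices $|\alpha|\ge2$, such that $h^{-2}\omega$ and the $c_\alpha$ are tame and supported in $\{|x|\le2R\}$. It is *small* if

$$\|\xi\|:=\sum_{j=0}^2h^{j-2}\|D^j\omega\|_\infty+\sum_\alpha\|c_\alpha\|_\infty=O(1/R).$$

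Put $\varphi=\frac12x^{\mathsf T}Ax+\omega$, which need not be convex. For a function $F(x,m)$, define

$$\mu_\xi(F)=\int\Big\{\gamma(\nabla\varphi)\det(D^2\varphi)\,F+g_0\sum_\alpha\sigma^{|\alpha|}c_\alpha\,\partial_x^\alpha F\Big\}\big(x,u\cdot\nabla\varphi(x)\big)\,dx .$$

Finally, set

$$q_\xi=\mu_\xi(\mathsf k),\qquad \Psi_s(\xi)=\int\mathcal T\,q_\xi^{\otimes n},\qquad F_\xi(x,m)=n\int\mathcal T\;\mathsf k_{x,m}\otimes q_\xi^{\otimes(n-1)} .$$

A first variation of $\Psi_s$ equals the corresponding variation of $\mu_\xi$ applied to $F_\xi$. We write $F_x$, $F_{xx}$ and $F_m$ for partial derivatives.

**Lemma 4.** *(a) If $\|\xi\|\le R^{-1/2}$, then $\|q_\xi\|_1\le1+1/n$ and $|\partial_s\Psi_s(\xi)|\le Cn$. Tameness is not needed for this part.*

*(b) If $\xi$ is a small state, then $\Psi_s(\xi)$ is within $o(1)$ of an average of $\mathbb E_P\mathcal T$ over $P\in\mathcal M_s$.*

*Proof.* In both cases $\varphi$ is strongly convex, and $q_\xi$ has the following description. Draw $Z\sim\gamma$ and $W\sim N(u\cdot Z/2,3/4)$. Then add to $\nabla\varphi^*(Z)$ a noise with signed density

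$$\kappa+\sum_\alpha\sigma^{|\alpha|}c'_\alpha(Z)(-\partial)^\alpha\kappa,\qquad c'_\alpha=\frac{g_0c_\alpha}{\gamma(\nabla\varphi)\det D^2\varphi}\circ\nabla\varphi^*=O(\|\xi\|). \tag{11}$$

Place the derivatives on the Gaussian factor of $\kappa$. That factor remains nonnegative on the ball of radius $cn^\varepsilon\sigma_0$, which gives the bound on $\|q_\xi\|_1$. Differentiating the definition gives $\|\partial_sq_\xi\|_1\le C$. This proves (a).

For (b), we realize the noise as a random gradient. Let $\mathcal G$ be white noise convolved with a smooth, radial, compactly supported function, normalized so that $\nabla\mathcal G(0)\sim\gamma$. Independently, let $\Pi_l$ be independent Poisson processes with intensities $h^{-2d}(1+a_l)$. Define

$$U(z)=\sigma_0h^2\mathcal G(z/h^2)+\sigma h^2\{\mathcal S(z)-\mathbb E\mathcal S(z)\},\qquad \mathcal S(z)=\sum_l\sum_{y\in\Pi_l}\chi_l\Big(\frac{z-y}{h^2}\Big).$$

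Then $\nabla U(z)$ has the law of $\sigma_0N_0+\sigma V(z)$, where $V(z)$ is centered. For $|\alpha|\ge2$, the $\alpha$-th cumulant of $V(z)$ exceeds that of $V_0$ by

$$\sum_l\int(\nabla\chi_l(y))^\alpha\,a_l(z-h^2y)\,dy .$$

For $2\le|\alpha|\le K$, this linear map of $(a_l)$ is a constant surjective matrix plus an operator that sends tame functions to $h$ times tame functions. A finite Neumann series therefore gives tame $a_l=o(1)$ for which the excesses equal

$$\partial_\lambda^\alpha\log\Big\{1+\sum_{\alpha'}c'_{\alpha'}(z)\lambda^{\alpha'}\Big\}\Big|_{\lambda=0}+O(n^{-2}).$$

Up to order $K$, the moments of $V(z)$ then agree within $O(n^{-2})$ with those of the functional $\phi\mapsto\mathbb E(1+\sum c'_\alpha(z)\partial^\alpha)\phi(V_0)$. Expand the $N(\sigma V,\sigma_0^2I)$ density to order $K$ in $V$. Its derivatives of order $j$ have $L^1$ norm $O(n^{-j\varepsilon})$. It follows that the density of $\nabla U(z)$ is within $O(n^{-2})$ of (11) in $L^1$, uniformly in $z$.

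The field $U$ has dependence range $Ch^2$, and $n^2h^{2d}\to0$. With probability $1-o(1)$, the points $Z^1,\dots,Z^n$ are thus far enough apart that the vectors $\nabla U(Z^i)$ are conditionally independent. Hence the joint law of the pairs $(\nabla(\varphi^*+U)(Z^i),W^i)$ is within $o(1)$ of $q_\xi^{\otimes n}$ in total variation.

With probability $1-o(1)$, all $Z^i$ lie in $\{|z|\le R\}$. Also, by Gaussian and Poisson tail bounds on polynomially many cubes of side $h^2$, the $C^2$ norm of $U$ on $\{|z|\le R+1\}$ is $\lesssim n^{-\varepsilon}$ with probability $1-o(1)$. Cut $U$ off between these two balls, and replace it by zero if the $C^2$ bound fails. Then $D^2(\varphi^*+U)=\Gamma_0^{1/2}+o(1)$ everywhere, so $(\varphi^*+U)^*$ satisfies (A1) and (A2). ∎

### B.2 Local extrapolation

A *window* is a union of at most two balls of radius $C_0h$, where $C_0$ is large enough to contain the constructions below.

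Let $\xi$ be small. Let $\eta_i$ be boundedly many states supported in a window; they need not be small. For complex $|\tau_i|\le n^{\varepsilon/2}$,

$$\|q_{\xi+\sum\tau_i\eta_i}-q_\xi\|_1\lesssim h^dn^{d\varepsilon/2}=n^{-1-d\varepsilon/2}.$$

Indeed, the determinant has degree $d$, and the imaginary parts of the Gaussian arguments are $o(1)$. By Lemma 4(a), the functions $\Psi_s$, $n^{-2}F$ and $n^{-2}F_x$, evaluated at $\xi+\sum\tau_i\eta_i$, are holomorphic and uniformly bounded on this polydisc. Cauchy's estimates have two consequences, each valid up to an error $O(n^{-90})$.

**(E1)** For bounded $\tau$, the functions $\Psi_s$, $F$ and $F_x$ agree, together with their $\tau$-derivatives, with their Taylor polynomials of degree $K$. By Lagrange interpolation, each such value or derivative is a linear combination, with weights $\lesssim1$, of values at real points where $\|\sum\tau_i\eta_i\|\le1/R$. For a derivative of positive order, the weights sum to zero.

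**(E2)** Mixed differences of order $K$ vanish. Thus, if $\xi'-\xi$ and $\eta_1,\dots,\eta_K$ are states supported in a window, then

$$F_{\xi'}={\sum_S}^{\pm}F_{\xi'+\sum_{i\in S}\eta_i},\qquad\text{where }{\sum_S}^{\pm}:=\sum_{\emptyset\ne S\subset\{1,\dots,K\}}(-1)^{|S|+1}.$$

The same holds for $F_x$.

We say that a quantity $M(\xi)$, defined for small states, has *cost* $\mathfrak c\ge1$ on a window $D$ if

$$M(\xi)=\int\Psi_s(\xi+\eta)\,\lambda(d\eta)+O(\mathfrak c\,n^{-40}).$$

Here $\lambda$ is a signed measure of total mass zero and total variation $\lesssim\mathfrak c$. It is carried by small states supported in $D$, and it depends only on $s$ and the restriction of $\xi$ to $D$. Powers of $\log n$ are allowed in the error. All our measures $\lambda$ are given by explicit interpolations and integrals, so they are measurable in these data.

By (E1), a derivative of $\Psi_s$ at a local modification of $\xi$ has cost $1$, provided the modification and the directions are determined by $\xi|_D$ and supported in $D$.

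**Lemma 5.** *There are $O(n^2)$ windows $D_a$ and costs $\mathfrak c_a$, independent of $s$ and $\xi$, such that for small $\xi$,*

$$\partial_s\Psi_s(\xi)=\sum_aM_a(\xi)+O(n^{-30}),$$

*where $M_a$ has cost $\mathfrak c_a$ on $D_a$. Moreover, for every window $D$,*

$$\sum_{a:\,D_a\cap D\ne\emptyset}\mathfrak c_a\lesssim\Lambda. \tag{12}$$

### B.3 Proof of Lemma 5

Write $F=F_\xi$. In Steps 1–4, $\theta$ denotes a tame function supported in a ball of radius $O(h)$. It may depend on $\xi$ within the window under consideration. On these balls, the ratios of $g$, $g_0$ and $\gamma(\nabla\varphi)$ are tame, so the three weights are interchangeable.

**Step 1: variations at a small state.** Let $X(v)$ be the inverse of $x\mapsto v=x+B\nabla\omega(x)$. Then $v_1=u\cdot\nabla\varphi(x)$, and the first part of $\mu_\xi(F)$ equals $\int g(v)F(X(v),v_1)\,dv$. Direct differentiation shows that

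$$X=v+B\nabla w,\qquad\text{where } w=-\omega(X)-\tfrac12(X-v)^{\mathsf T}A(X-v).$$

The function $h^{-2}w$ is tame and is determined locally by $\omega$. Define

$$\mathcal I[V]=\int g\,V\cdot F_x(X,v_1)\,dv,\qquad \mathcal C[f]=\sum_\alpha\sigma^{|\alpha|}\int g_0c_\alpha f\,\partial_x^\alpha F_m(x,u\cdot\nabla\varphi)\,dx .$$

With dots denoting derivatives in $s$, we have $\dot X=DX\,\dot B\nabla w$. Also $u\cdot\nabla\varphi=x_1+u\cdot\nabla\omega$. Hence

$$\partial_s\Psi_s(\xi)=\frac12\int\partial_2^2g\;F(X,v_1)\,dv+\mathcal I[DX\,\dot B\nabla w]+\mathcal C[\dot u\cdot\nabla\omega]. \tag{13}$$

Varying $c_\alpha$ shows that $\sigma^{|\alpha|}\int g_0\theta\,\partial_x^\alpha F(x,u\cdot\nabla\varphi)\,dx$ has cost $1$ for $|\alpha|\ge2$. In particular,

$$h^2\int g\theta\,F_{x_ix_j}(X,v_1)\,dv\quad\text{has cost }\Lambda. \tag{14}$$

Along the graph $m=u\cdot\nabla\varphi(x)$ we have $\partial_1m=1+o(1)$ and

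$$\partial_x^\alpha F_m=\frac1{\partial_1m}\Big\{\frac{d}{dx_1}\partial_x^\alpha F-\partial_x^\alpha F_{x_1}\Big\}.$$

Integrating the first term by parts shows that $\mathcal C[h\theta]$ has cost $h/\sigma\le\Lambda$.

Finally, varying $\omega$ in the direction $-h^2\theta(v(x))$ moves $X$ in the direction $h^2B\nabla\theta$. Its effect on the second part of $\mu_\xi$ is a term $\mathcal C[h\theta']$ with $\theta'$ tame. Therefore

$$\mathcal I[h^2B\nabla\theta]\quad\text{has cost }\Lambda. \tag{15}$$

**Step 2: variations at a degenerate state.** Use the coordinates $x(t,y)=tu/u_1+(0,y)$ with $y\in\mathbb R^{d-1}$, so that $t=x_1$. Since $Au=e_1$,

$$\tfrac12x^{\mathsf T}Ax=t^2/(2u_1)+\tfrac12y^{\mathsf T}A'y,$$

where $A'$ is the lower right block of $A$.

Let $\xi'$ be a local modification of $\xi$, not necessarily small. Call an open set a *hole* of $\xi'$ if, on that set, all $c_\alpha$ vanish and the potential is

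$$t^2/(2u_1)+\chi(y),\qquad D^2\chi=\varkappa\,\nu\nu^{\mathsf T},$$

for a tame function $\varkappa$ and a constant unit vector $\nu$. Suppose that $\theta$ is supported in a hole, at distance at least $ch$ from its boundary. We claim that, with $F=F_{\xi'}$,

$$h^2\int g\theta\,F_{y_iy_j}(x,x_1)\,dx\quad\text{has cost }1, \tag{16}$$

$$h^3\int g\theta\,a\cdot F_x(x,x_1)\,dx\quad\text{has cost }1\text{ if }\varkappa\equiv0,\ a\perp u,\ |a|=1. \tag{17}$$

The Hessian in the hole has rank at most $r$, where $r=2$ in general and $r=1$ if $\varkappa\equiv0$. Perturbing the potential by $\sum\tau_i\eta_i$ inside the hole therefore changes $q_{\xi'}$ by $O(|\tau|^{d-r})$. Consequently, the derivatives of $\Psi_s$ at $\tau=0$ of orders $1$ to $2(d-r)-1$ equal those of $\mu(F)$ with $F$ held fixed.

The cofactor matrix of a Hessian is divergence free. Integrating by parts twice, the first variation of $\mu(F)$ in a direction $\eta_0$ is $\int\eta_0\,\mathcal E(x,\nabla\varphi,D^2\varphi)\,dx$, where

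$$\mathcal E(x,z,N)=\gamma(z)\{\operatorname{cof}N:F_{xx}+\mathcal D\det N\},\qquad \mathcal D=u\cdot F_{xm}-z\cdot F_x,$$

and $F$ is evaluated at $(x,u\cdot z)$.

Call a function $f$ on the hole *accessible* if $h^2\int\theta f$ has cost $1$ for every $\theta$ as above. Linear combinations of accessible functions with tame coefficients are accessible. Take $\eta_0=h^2\theta$. Near its support, let each other $\eta_i$ equal either $ha\cdot(x-x_0)$ or $\frac12(x-x_0)^{\mathsf T}Q(x-x_0)$, with $x_0$ in the support. These directions act on $\mathcal E$ as $ha\cdot\partial_z$ and $Q:\partial_N+Q(x-x_0)\cdot\partial_z$, respectively. Hence all derivatives $(h\partial_z)^i\partial_N^j\mathcal E$ with $i+j\le2(d-r)-2$ are accessible.

Take $r=2$. Since $d\ge5$, all orders up to $d-1$ are available. Work in the coordinates $(t,y)$, rotated in $y$ so that $N=\operatorname{diag}(1/u_1,\varkappa,0,\dots,0)$. Let $F''$ denote $F_{xx}$ in these coordinates. The part of $\mathcal E(x,z,N+Q)$ of degree $d-1$ in $Q$ is $\gamma\operatorname{cof}Q:(F''+\mathcal DN)$. Cofactors of symmetric matrices span the symmetric matrices, so every entry of $\gamma(F''+\mathcal DN)$ is accessible.

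For $Q=\operatorname{diag}(0,0,1,\dots,1)$, the part of degree $d-2$ is

$$\gamma\big\{\varkappa(F''_{11}+\mathcal D/u_1)+F''_{22}/u_1\big\}.$$

Thus $\gamma F''_{22}$ is accessible too. This covers all $\gamma F''_{ij}$ with $i,j\ge2$ and proves (16).

For $r=1$, orders up to $d+1$ are available. The part of degree $d$ in $Q$ gives $\gamma\mathcal D$. Applying $ha\cdot\partial_z$ with $a\perp u$ gives $-h(a\cdot z)\gamma\mathcal D-h\gamma\,a\cdot F_x$. This proves (17).

**Step 3: transfer to holes.** Let $\theta_b$, for $b=(b_1,b')\in\mathbb Z^d$, be a tame partition of unity, with $\theta_b$ supported in $\{|(t,y)-hb|_\infty<h\}$. In sums over $b$ we discard the terms with $|hb|>R$. The Gaussian weight makes their total smaller than any power of $n$. The remaining centers move by $o(h)$ as $s$ varies, so their windows can be fixed.

Choose $2K$ points $o_{k,i}\in\mathbb R^{d-1}$, for $k\le K$ and $i\in\{0,1\}$, that are distinct modulo $\mathbb Z^{d-1}$ and satisfy $|o_{k,i}|_\infty\ge3$. Put $y_{b,k}=h(b'+o_{k,\,b_1\bmod2})$. Define the *core* $(b,k)$ as the cylinder

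$$|t-hb_1|<3h,\qquad |y-y_{b,k}|<\delta h .$$

Let $\vartheta_{b,k}$ be a fixed smooth cutoff, rescaled by $h$, that equals one on the core and is supported in the doubled cylinder. For a small constant $\delta$, the $K$ doubled cylinders of $b$ are disjoint and lie at distance at least $ch$ from $\operatorname{supp}\theta_b$. They are also disjoint from those of each neighbor $b^*$, meaning $|b-b^*|_\infty=1$.

Define

$$\eta_{b,S}^\tau=-\sum_{k\in S}\vartheta_{b,k}\Big\{\xi+\tau\big(\tfrac12(y-y_{b,k})^{\mathsf T}A'(y-y_{b,k}),\,0\big)\Big\}.$$

The state $\xi+\eta_{b,S}^\tau$ is small when $\tau=O(1/R)$. For every $\tau$, it satisfies $u\cdot\nabla\varphi=x_1$ on the cores with $k\in S$. For $\tau=1$ these cores are holes with $\varkappa=0$, and $\chi$ is the tangent plane of $\frac12y^{\mathsf T}A'y$ at $y_{b,k}$.

Let $\zeta$ be a fixed smooth probability density on $\mathbb R^{d-1}$, rescaled to have support in $\{|y|\le\delta'h\}$. The constant $\delta'<\delta/2$ is chosen in Step 4. Set

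$$\mathcal A_{b,k}[F](x',m)=\int\zeta(y-y_{b,k})\Big\{F(x,m)+F_x(x,m)\cdot(x'-x)\Big\}\Big|_{x=x(m,y)}dy,$$

$$\mathcal A_b={\sum_S}^{\pm}\mathcal A_{b,\min S}\big[F_{\xi+\eta^1_{b,S}}\big].$$

These functions are affine in $x'$. Consider any functional

$$\mathcal L(F)=\int g\theta_b\{\theta F+h\theta'\cdot F_x\}(X,v_1)\,dv,$$

where $\theta$ and the vector $\theta'$ are tame and $X$ is the map of $\xi$. We claim that

$$\mathcal L(F_\xi)-\mathcal L(\mathcal A_b)\quad\text{has cost }\Lambda. \tag{18}$$

By (E2), it suffices to treat $\mathcal L(F-\mathcal A_{b,k}[F])$ for $F=F_{\xi+\eta_{b,S}^\tau}$, with $k\in S$ and $\tau=1$. This expression depends on $\tau$ only through $F$. By (E1), based at $\xi+\eta^0_{b,S}$, we may instead take $\tau=O(1/R)$.

The state is now small. Its map $X'$ equals $X$ on $\operatorname{supp}\theta_b$. Each core point $x(v_1,y)$ equals $X'(v')$ for some $v'$ with $v'_1=v_1$. Along $v^r=v+r(v'-v)$,

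$$\frac d{dr}\Big\{F+F_x\cdot(x'-X'(v^r))\Big\}=(x'-X'(v^r))^{\mathsf T}F_{xx}\,DX'(v^r)(v'-v),$$

where $F$ is evaluated at $(X'(v^r),v_1)$. Use this identity and its gradient in $x'$ at $x'=X(v)$, and integrate over $r\in[0,1]$. In both terms of $\mathcal L$, the coefficient of $F_{xx}$ is $h^2$ times a tame function. The pair $(v,v')$ is integrated against $h^{1-d}g$ times a tame weight. Change variables to $(v^r,v'-v)$ and integrate out the $d-1$ coordinates of $v'-v$. The result has the form (14) for the modified state, which proves (18).

Combining (18) with (17) and $h^{-2}\le\Lambda$, we obtain that

$$\mathcal I[h\theta a]\quad\text{has cost }\Lambda\text{ for unit vectors }a\perp u. \tag{19}$$

**Step 4: joining holes.** Let $b,b^*$ be neighbors, and let $\theta$ be supported in $\operatorname{supp}\theta_b\cap\operatorname{supp}\theta_{b^*}$. We claim that

$$\int g\theta\,(\mathcal A_b-\mathcal A_{b^*})(v,v_1)\,dv\quad\text{has cost }1. \tag{20}$$

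Apply (E2) to $\mathcal A_b$ with the modifications of $b^*$, and conversely. It then suffices to treat $(\mathcal A_{b,k}-\mathcal A_{b^*,k^*})[F_{\xi'}]$, where

$$\xi'=\xi+\eta^1_{b,S}+\eta^1_{b^*,S^*},\qquad k\in S,\quad k^*\in S^* .$$

Let $\chi$ and $\chi^*$ be the tangent planes on the two cores. Take a smooth function $\varrho$ with $\varrho(r)=\max(r,0)$ for $|r|\ge\delta$, and put

$$\chi^\sharp=\chi+h^2\varrho\big((\chi^*-\chi)/h^2\big),\qquad \xi^\sharp=\big(\chi^\sharp-\tfrac12y^{\mathsf T}A'y,\ 0\big).$$

The Hessian of $\chi^\sharp$ has the form required of a hole. For small $\delta$, strong convexity gives $\xi^\sharp=\xi'$ on both cores.

Join $y_{b,k}$ to $y_{b^*,k^*}$ by $K$ smooth arcs in $\mathbb R^{d-1}$ that meet only at their endpoints. Choose cutoffs $\vartheta_l$ equal to one on the product of $\{|t-hb_1|<3h/2\}$ with a thin tube around the $l$-th arc. Take them supported in $\{|t-hb_1|<2h\}$, with supports that overlap only inside the two cores. Up to translation and scaling by $h$, there are finitely many configurations. The tube radii can therefore be taken to be at least $2\delta'h$ for a constant $\delta'>0$.

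Apply (E2) with $\eta_l=\vartheta_l(\xi^\sharp-\xi')$. Each resulting state equals $\xi^\sharp$ on at least one entire tube, and this tube is a hole. Slide the center of $\zeta$ along its arc from one core to the other. Since $v-x(v_1,y)$ has first coordinate zero, only derivatives in $y$ occur. Differentiating the affine Taylor polynomial as in Step 3 expresses the desired difference as a sum of terms (16). This proves (20).

**Step 5: fields parallel to $u$.** Put $\mathbf e=Bu=e_1+\beta e_2$. The component of $B\nabla\theta$ along $u$ is $\partial_{\mathbf e}\theta$. By (15) and (19), for locally supported tame $\theta$,

$$\mathcal I[h^2u\,\partial_{\mathbf e}\theta]\quad\text{has cost }\Lambda. \tag{21}$$

Now let $\theta$ be tame, supported in $\{|v|\le3R\}$, and determined locally by $\xi$. Call a quantity *representable* if it has a decomposition as in Lemma 5. Using the partition of unity, the expressions (14), (19), (21) and $\mathcal C[h\theta]$ are representable.

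The quantity $\mathcal I[h^2u\theta]$ is also representable. To see this, put

$$\phi_b(v)=\int_{-\infty}^0(\theta\theta_b)(v+r\mathbf e)\,dr .$$

Then $\phi_b/h$ is tame, is supported within $O(h)$ of a ray, and depends only on $\xi$ near cell $b$. Also

$$\mathcal I[h^2u\theta]=\sum_{b,b^*}\mathcal I\big[h^2u\,\partial_{\mathbf e}(\theta_{b^*}\phi_b)\big].$$

By (21), each term has cost $h\Lambda$ on the two-ball window around $b$ and $b^*$. Each cell belongs to $O(R/h)$ of the retained pairs, so (12) holds. The number of pairs is $\lesssim h^{-d-1}=o(n^2)$.

For $i\ge2$, integration by parts gives

$$\mathcal I[h^2u\,\partial_i\theta]=-\mathcal I[h^2u\,\theta\,\partial_i\log g]-h^2\int g\theta\,u^{\mathsf T}F_{xx}\,\partial_iX\,dv,$$

which is representable. The case $i=1$ follows from $\partial_1=\partial_{\mathbf e}-\beta\partial_2$.

**Step 6: assembly.** Let $\pi=\partial_2^2g/(2g)$, a quadratic polynomial. Rewrite (13) as

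$$\partial_s\Psi_s(\xi)=\sum_b\mathcal L_b(F)+\mathcal I[V]+\mathcal C[\dot u\cdot\nabla\omega],$$

where

$$\mathcal L_b(F)=\int g\theta_b\pi\{F+(v-X)\cdot F_x\}(X,v_1)\,dv,\qquad V=\pi B\nabla w+DX\,\dot B\nabla w .$$

The term $\mathcal C$ is representable. The field $V/h$ is tame, so its component orthogonal to $u$ is handled by (19). Its component along $u$ is

$$u\cdot V=\partial_{\mathbf e}\big(\pi w+\tfrac12\nabla w^{\mathsf T}\dot B\nabla w\big)+u^{\mathsf T}\dot B\nabla w-w\,\partial_{\mathbf e}\pi,$$

which is handled by Step 5.

By (18), it remains to represent $\sum_b\mathcal L_b(\mathcal A_b)$. Each $\mathcal A_b$ is affine in its first argument, so $\int\partial_2^2(g\theta_{b^*})\mathcal A_{b^*}(v,v_1)\,dv=0$. Up to the discarded tails,

$$\sum_b\mathcal L_b(\mathcal A_b)=\frac12\sum_b\int\theta_b\,\partial_2^2g\;\mathcal A_b(v,v_1)\,dv=\frac12\sum_{b,b^*}\int\theta_b\,\partial_2^2(g\theta_{b^*})\,(\mathcal A_b-\mathcal A_{b^*})(v,v_1)\,dv .$$

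Only neighbors contribute. By (20), each term has cost $h^{-2}\le\Lambda$. ∎

### B.4 Construction of the priors

A *bump* consists of a small state, a grade in $\{1,\dots,K\}$, and a footprint. The footprint is a union of boundedly many windows $D_a$ and contains the support of the state.

For a collection $\mathcal B$ of bumps with total grade less than $K$, let $\lambda_a(\mathcal B)$ be the measure representing $M_a$ at the sum of their states. Define its Möbius transform by

$$\hat\lambda_a(\mathcal B)=\sum_{\mathcal B'\subset\mathcal B}(-1)^{|\mathcal B\setminus\mathcal B'|}\lambda_a(\mathcal B'),\qquad\text{so that}\quad\sum_{\mathcal B'\subset\mathcal B}\hat\lambda_a(\mathcal B')=\lambda_a(\mathcal B).$$

By induction on $j$, we construct nonnegative measures $\mathcal N_j(s)$ on bumps of grade $j$ such that, for every window $D$,

$$\mathcal N_j(s)\{\text{the footprint meets }D\}\lesssim n^{-j\varepsilon}. \tag{22}$$

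Suppose that the lower grades have been constructed, and let $\mathcal N_{<j}$ be their sum. Consider the signed measure

$$\sum_a\sum_{l\ge0}\frac1{l!}\,\mathcal N_{<j}(s)^{\otimes l}(d\mathcal B)\,\hat\lambda_a(\mathcal B;d\eta),$$

restricted to collections $\mathcal B$ of total grade $j-1$ whose footprints all meet $D_a$. For $j=1$, only the empty collection occurs. Map $(a,\mathcal B,\eta)$ to a bump of grade $j$. Its state is $\eta$ plus the states in $\mathcal B$, and its footprint is the union of $D_a$ and their footprints. Let $L_j(s)$ be the image measure, which has total mass zero.

A new footprint meets $D$ only if $D_a$ or one of the old footprints does. In either case, summing over $a$ by (12) and over the bumps by (22) gives

$$|L_j(s)|\{\text{the footprint meets }D\}\lesssim\Lambda n^{-(j-1)\varepsilon}.$$

Set

$$\mathcal N_j(s)=\int_0^sL_j^-(r)\,dr+\int_s^{s_*}L_j^+(r)\,dr .$$

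This measure is nonnegative and satisfies $\partial_s\mathcal N_j=-L_j$. It obeys (22) because $s_*\Lambda=n^{-\varepsilon}$. There are only $K$ stages, so all the bump states are uniformly tame and small.

Let $\Xi$ be a Poisson process of bumps with intensity $\sum_j\mathcal N_j(s)$, and write $\mathbb E_s$ for expectation over it. Let $\xi$ be the sum of its states, and let $\Xi_a$ consist of the bumps whose footprints meet $D_a$. Call $\Xi$ *good* if every $\Xi_a$ has total grade less than $K$. In that case $\xi$ is a small state. A bad configuration contains, in some $\Xi_a$, at most $K$ bumps with total grade at least $K$. By (22), this has probability $\lesssim n^{2-K\varepsilon}\le n^{-198}$.

Put $\tilde\Psi_s(\xi)=\Psi_s(\xi)\mathbf 1\{\|\xi\|\le R^{-1/2}\}$, which is bounded by Lemma 4(a). The function $s\mapsto\mathbb E_s\tilde\Psi_s(\xi)$ is absolutely continuous. Differentiate the exponential series for the Poisson law, use that each $L_j$ has mass zero, and apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). That formula identifies the expected sum over distinct $l$-tuples of a Poisson process with the integral, against the $l$-th power of its intensity, of the expectation with those $l$ points added. For almost every $s$ we obtain

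$$\frac d{ds}\mathbb E_s\tilde\Psi_s(\xi)=\mathbb E_s\Big[\partial_s\tilde\Psi_s(\xi)-\sum_a\sum_{\substack{\mathcal B\subset\Xi_a\\ \text{total grade}<K}}\int\tilde\Psi_s(\xi+\eta)\,\hat\lambda_a(\mathcal B;d\eta)\Big].$$

On the good event, the measures in the inner sum add up to $\lambda_a(\Xi_a)$. This measure represents $M_a(\xi)$, because $\xi$ agrees on $D_a$ with the sum of the states in $\Xi_a$. By Lemma 5, the bracket is then $O(n^{-20})$.

In general the bracket is $\lesssim n+\Lambda\sum_a(1+|\Xi_a|)^K$, which has $L^2$ norm $O(n^4)$. The bad event thus contributes $o(1)$, by the Cauchy–Schwarz inequality. Integrating in $s$ gives

$$\mathbb E_{s_*}\tilde\Psi_{s_*}(\xi)-\mathbb E_0\tilde\Psi_0(\xi)=o(1).$$

By Lemma 4(b), uniformly over tests,

$$\sup_{P\in\mathcal M_0}\mathbb E_P\mathcal T+\sup_{P\in\mathcal M_{s_*}}\mathbb E_P(1-\mathcal T)\ge1-o(1).$$

Apply this to the test that selects whichever of $\frac12u(0)e_1^{\mathsf T}$ and $\frac12u(s_*)e_1^{\mathsf T}$ is closer to $\tilde\Sigma_{12}$. By (10), a wrong selection forces an error of at least $cs_*$, which exceeds $n^{-2/d-8\varepsilon}$ for large $n$. This proves Theorem 2. ∎
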